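\documentclass[reprint,amsmath,amssymb,aps,nofootinbib,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\NPE}{N_{\rm PE}}
\newcommand{\Ninj}{N_{\rm inj}}
\newcommand{\pdet}{p_{\rm det}}
\newcommand{\keff}{k_{\rm eff}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A sharp threshold for trusting Monte Carlo population inference with weak models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A gravitational-wave population analysis sees each event through $\NPE$ posterior samples, and sees selection effects through $\Ninj$ injections. For weak (nonparametric) models, it has been unclear whether the total number of samples must grow linearly or quadratically with the catalog size $N$, and whether better post-processing could remove the cost. We answer both questions for basis-expansion models with weights bounded above and below. Let $\kappa$ be the fraction of information that survives measurement noise at the finest scale the catalog resolves. Given logarithmically many samples per event, we prove that the posterior of every linear summary of the population can be reproduced if and only if $1/\NPE+N/\Ninj\ll\kappa$. Sufficiency holds for an explicit likelihood estimator with no variance cut. Necessity holds for every method that uses these data products, including density fits and selection emulators. For standard noise models the threshold is $\NPE\sim N^{\gamma}$ and $\Ninj\sim N^{1+\gamma}$, with an explicit $\gamma\in(0,1]$. Gaussian noise and finite smoothness give $\gamma=1$, so quadratic cost is then unavoidable. We also find the minimax error below the threshold, and show that just above it every fixed summary is correct even though the information lost from the full posterior can diverge.
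\end{abstract}

\maketitle

\section{Introduction and summary of results}

Catalogs of gravitational-wave (GW) sources are turned into statements about astrophysics by hierarchical Bayesian inference \cite{Mandel,GWTC3}. The likelihood contains one integral for each event and one for the selection efficiency. These are estimated by reweighting $\NPE$ parameter estimation (PE) samples per event and $\Ninj$ simulated signals. The resulting Monte Carlo error already limits analyses of a few hundred events \cite{Adamcewicz}, so it matters how quickly the two sample sizes must grow with the catalog size $N$.

Two answers have been proposed. Essick and Farr \cite{EF}, building on Ref.~\cite{Farr}, argued that a constant $\NPE$ and $\Ninj\propto N$ are enough, because errors cancel across a shrinking posterior. Talbot and Golomb \cite{TG} measured much faster growth of the error for flexible models. Their recommended cut on the log-likelihood variance amounts to $\NPE\propto N$ and $\Ninj\propto N^2$. Heinzel and Vitale \cite{HV} connected these views through a statistic $\hat E$ that estimates the Kullback--Leibler (KL) divergence between the exact and approximate posteriors. They derived its scaling for models of fixed dimension and pointed out that the argument fails for weak models, whose dimension grows with the catalog. They also asked whether density fits or emulators could eventually remove the problem.

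We determine the requirement for weak models, and we do so for all methods at once. Our results are as follows.

\begin{enumerate}
\item \textbf{A sufficient condition with no dimension factor.} Let $\kappa$ be the fraction of Fisher information that survives measurement noise at the finest resolved scale. If
\begin{equation}
\frac1{\NPE}+\frac{N}{\Ninj}\ll\kappa ,
\label{eq:headline}
\end{equation}
and $\NPE$ is at least logarithmic in $N$, an explicit estimator reproduces the posterior of every linear summary to a vanishing fraction of its error bar (Theorem~\ref{thm:main}).

\item \textbf{No method can do better.} If Eq.~\eqref{eq:headline} fails, no function of the catalog, PE samples and injections has this property (Theorem~\ref{thm:main}). For standard noise models the requirement is $\NPE\gg N^\gamma$ and $\Ninj\gg N^{1+\gamma}$, with $\gamma$ given in Table~\ref{tab}. The two earlier answers are the endpoints $\gamma=0$ and $\gamma=1$.

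\item \textbf{A small KL divergence is stricter than necessary.} Over a polynomially wide range of $\Ninj$, every fixed summary can be correct while the divergence estimated by $\hat E$ tends to infinity (Proposition~\ref{prop:kl}).

\item \textbf{The price of a smaller budget.} Below the threshold, we find the smallest error with which the population can be measured (Theorem~\ref{thm:rates}). Measurement noise enters the statistical error once and the Monte Carlo error twice.
\end{enumerate}

Recent work has concentrated on better estimators. Examples are emulators for the selection function \cite{TT,Callister}, mixture fits to PE samples and injections \cite{DeSanti}, and Latin hypercube designs \cite{Boschini}. Our second result limits what any such approach can achieve from a given set of samples. The third supports a practice that is already in use. Ref.~\cite{Subpop} reports a total loss of $1.9$ bits, well above the $0.2$ bits recommended in Ref.~\cite{HV}, and instead checks the Monte Carlo scatter of each reported quantity.

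Several ingredients have precedents in statistics. In fixed dimension, the bias of simulated likelihoods \cite{Lee} and the variance added by simulated latent variables \cite{WR,Nielsen} are classical. The exact-likelihood rates below are those of deconvolution \cite{Fan}. Deconvolution with an estimated noise law is also well understood \cite{Neumann,Johannes}, but there an auxiliary sample as large as the data set is always enough. That is false for PE samples and injections. Our main new tool is a construction that hides a change of population behind a much smaller change in the Monte Carlo data products.

Section~\ref{sec:setup} sets up the problem and Sec.~\ref{sec:est} defines the estimators. Section~\ref{sec:threshold} states the threshold, Sec.~\ref{sec:below} treats smaller budgets, and Sec.~\ref{sec:examples} gives examples. We conclude in Sec.~\ref{sec:conclusion}, and the appendices contain the proofs. Angle brackets denote an average over Monte Carlo samples at fixed catalog, and $\E$ averages over both.

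\section{Gravitational wave population analysis}
\label{sec:setup}

\subsection{Likelihood and data products}

Let $\pi$ be the PE prior on the source parameters $\theta$, which we also use to draw injections. A population is described by its weight $w(\theta)$: sources occur as a Poisson process of intensity $Nw\pi$. Under the assumptions below, the number of detections is of order $N$.

A \emph{detector} consists of a noise model $p(\dd d|\theta)$ and a probability $\D(d)$ that the data $d$ are reported as a detection. We factor
\begin{equation}
\pi(\dd\theta)\,p(\dd d|\theta)\,\D(d)=m(\dd d)\,p(\dd\theta|d),
\end{equation}
where $p(\dd\theta|d)$ is the PE posterior and $m$ has mass at most one. The single-event integral and its adjoint are
\begin{equation}
Av(d)=\int v(\theta)\,p(\dd\theta|d),\qquad A^*g(\theta)=\int g(d)\,\D(d)\,p(\dd d|\theta).
\end{equation}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\pi)$ or $L^2(m)$, according to the argument. By Jensen's inequality, $\|Av\|^2\le\int A(v^2)\,\dd m\le\|v\|^2$. The detection probability is $\pdet=A^*1$, and the selection integral is $\xi(w)=(\pdet,w)=\int Aw\,\dd m$.

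If the true population is $w_*$, the catalog $\{d_i\}$ is a Poisson process of intensity $N(Aw_*)m$. The rate-explicit log-likelihood is
\begin{equation}
\ell(w)=\sum_i\ln Aw(d_i)-N\xi(w).
\end{equation}

The analyst receives the catalog and $\NPE$ independent draws from each $p(\dd\theta|d_i)$. They also receive $\Ninj$ independent injections $(\theta_j,\D_j)$, where $\theta_j\sim\pi$ and the flag $\D_j\in\{0,1\}$ has conditional mean $\pdet(\theta_j)$. A \emph{method} is any function of these data products, possibly randomized, with no limit on computation. We summarize the budget by
\begin{equation}
B=\min(N\NPE,\Ninj),\qquad \eps=\frac NB=\max\left(\frac1\NPE,\frac N\Ninj\right).
\end{equation}

\subsection{Weak models}

Fix constants $\Gamma\ge1$ and $\lambda\in(0,1/3)$. Let $e_1,e_2,\dots$ be an orthonormal basis of $L^2(\pi)$ with $\sum_{j\le k}e_j^2\le\Gamma k$ for all $k$. Fourier and Haar bases are examples. Write $v_j=(v,e_j)$ and $V_k={\rm span}(e_1,\dots,e_k)$, so that $\|v\|_\infty^2\le\Gamma k\|v\|^2$ on $V_k$.

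Measurement noise is described by a positive nonincreasing sequence $\kappa_j\to0$. We let $\cJ(\Gamma)$ be the set of detectors with $\pdet\ge1/\Gamma$ and
\begin{equation}
\Gamma^{-1}\sum_j\kappa_jv_j^2\le\|Av\|^2\le\Gamma\sum_j\kappa_jv_j^2\qquad\text{for all }v.
\label{eq:link}
\end{equation}
Up to constants, $\kappa_j$ is the fraction of the information about the feature $e_j$ that survives the noise.

Smoothness of the population is described by a positive nonincreasing sequence $r_j$ with $jr_j\to0$. Given a baseline $w_0$, the true population lies in
\begin{equation}
\cF=\Big\{w_0+u:\ \sum_j u_j^2/r_j^2\le1\Big\}.
\end{equation}
We assume that $2\lambda\le w\le1-\lambda$ for all $w\in\cF$. Since $w$ can be rescaled against $N$, this says only that the weights are bounded above and below.

The model with $k$ features is
\begin{equation}
\cM_k=\{w\in w_0+V_k:\ \lambda\le w\le1\}.
\end{equation}
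It carries the flat prior unless we say otherwise, and $p$ denotes the exact posterior. The \emph{resolution} of the catalog is
\begin{equation}
k_N=\max\{k:\ N\kappa_kr_k^2\ge k\}.
\label{eq:kN}
\end{equation}
This choice balances the statistical error $k/(N\kappa_k)$ against the truncation error $r_k^2$, and $k_N\to\infty$.

Below, $c$ and $C$ are positive constants that depend only on $\Gamma$, $\lambda$, $\sup_jjr_j$ and, where it appears, a parameter $\eta$. Statements in probability, including $O_P$ and $o_P$, hold along arbitrary sequences of admissible detectors and populations.

\section{Monte Carlo estimators of the log-likelihood}
\label{sec:est}

We consider two estimators of the form
\begin{equation}
\hat\ell(w)=\sum_if_i(w)-N\hat\xi(w),\qquad\hat\xi(w)=\frac1\Ninj\sum_j\D_j\,w(\theta_j),
\end{equation}
and write $\hat p$ for the resulting posterior. No variance cut is applied. In the \emph{standard estimator}, $f_i(w)$ is the logarithm of the mean of $w$ over the PE samples of event $i$.

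The logarithm gives each event a bias of order $1/\NPE$, and these biases add coherently. We remove them with the familiar device of estimating each power in a series by a product of independent averages \cite{BK,Lyne}. Let $L=\lfloor\NPE/2\rfloor\ge2$. From the samples of an event, form disjoint batches of sizes $\lceil\NPE/(4a^2)\rceil$ for $a=1,\dots,L$. The sizes sum to less than $L+\NPE/2$, so there are enough samples. With $Z_a(w)$ the mean of $w$ over batch $a$, the \emph{series estimator} is
\begin{equation}
f_i(w)=F\big(Z_1(w),\dots,Z_L(w)\big),\qquad F(z)=-\sum_{n=1}^L\frac1n\prod_{a=1}^n(1-z_a).
\label{eq:series}
\end{equation}
It costs $O(\NPE)$ operations per event, like the standard estimator. Whenever we use it, we assume
\begin{equation}
(1-\lambda)^L\le N^{-2},
\label{eq:log}
\end{equation}
which asks for $O(\ln N)$ samples per event. This correction targets the bias of the \emph{log}-likelihood, whereas that of Ref.~\cite{HV} targets the bias of the likelihood.

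To treat the two estimators together, we set
\begin{equation}
\bar\eps=\eps\quad\text{(series estimator)},\qquad\bar\eps=\eps+N/\NPE^2\quad\text{(standard estimator)}.
\end{equation}

\section{A threshold for trusting the posterior}
\label{sec:threshold}

\subsection{Necessary and sufficient condition}

A \emph{summary} is a nonzero linear functional $\psi$ of $w-w_0\in V_k$, chosen before the data are seen. Examples are the merger rate in a mass bin and the rate density at a point. Let $p_\psi$ be its exact posterior, with standard deviation ${\rm sd}(p_\psi)$, and let $W_2$ be the quadratic Wasserstein distance.

Take $k=k_N$, and suppose that a method returns a distribution $\tilde p$ on $\cM_k$. We call the method \emph{faithful} on a family of detectors if
\begin{equation}
\frac{W_2(\tilde p_\psi,p_\psi)}{{\rm sd}(p_\psi)}\longrightarrow0\quad\text{in probability as }N\to\infty,
\end{equation}
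for every sequence of detectors in the family, populations in $\cF$ and summaries $\psi$.

A lower bound needs the detector to be at least slightly unknown, since otherwise no samples would be needed. Fix a nominal detector $J\in\cJ(\Gamma)$ and any $\eta\in(0,1/4]$. Given a function $b(d)\in[1-2\eta,1]$, leave a detection with data $d$ untouched with probability $b(d)$. Otherwise, modify it in one of two ways.
\begin{itemize}
\item \emph{Dropping:} the detection is lost. This changes the detection rule and leaves the noise model and all PE posteriors unchanged.
\item \emph{Blanking:} the detection is counted, but its data are replaced by a blank symbol. This leaves $\pdet$ unchanged. The PE posterior of a blank event is a mixture of ordinary ones.
\end{itemize}
Let $\cJ_\eta(J)$ be the family of detectors obtained from $J$ by either operation. We check in Appendix~\ref{app:necessity} that $\cJ_\eta(J)\subset\cJ(2\Gamma)$.

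\begin{theorem}\label{thm:main}
Let $k=k_N$, and let $\NPE$ and $\Ninj$ depend on $N$ in any way.
\begin{enumerate}
\item[(i)] If $\eps/\kappa_k\to0$ and Eq.~\eqref{eq:log} holds, the series estimator is faithful on $\cJ(2\Gamma)$. The standard estimator is faithful on $\cJ(2\Gamma)$ if $(\eps+N/\NPE^2)/\kappa_k\to0$.
\item[(ii)] If $\eps/\kappa_k\not\to0$, then for every $J\in\cJ(\Gamma)$ and every $\eta\in(0,1/4]$, no method is faithful on $\cJ_\eta(J)$. This holds even if the method is told $J$.
\end{enumerate}
\end{theorem}

The proof gives the two requirements separately. The condition $\Ninj\gg N/\kappa_k$ is necessary even when the noise model is known and all single-event integrals are exact. It remains necessary for any design, fixed in advance, in which each injection has marginal law $\pi$. The condition $\NPE\gg1/\kappa_k$ is necessary even when $\pdet$ is known exactly.

\subsection{Origin of the threshold}

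Consider a feature with information fraction $\kappa$. Its score has statistical variance of order $N\kappa$. The Monte Carlo variance of the score is of order $N\eps$. It carries no factor of $\kappa$, because the weights are evaluated at sharp values of $\theta$. The ratio of the two variances is $\eps/\kappa$.

One might hope to recover the missing factor by smoothing the samples. To see why this fails, change the population from $w_0$ to $w$, and multiply the detection rule by
\begin{equation}
1+g(d)=\frac{Aw_0(d)}{Aw(d)}.
\end{equation}
The distribution of the catalog does not change at all. The only remaining trace is a change of $\pdet$ by $A^*g$. The feature has now passed through the measurement noise twice, once through $A$ and once through $A^*$. A feature of amplitude $\rho$ is thus visible to the exact likelihood when $N\kappa\rho^2\gtrsim1$, but visible in the injections only when $\Ninj\kappa^2\rho^2\gtrsim1$. Smoothing does not help, since $A^*g$ is a combination of single-event likelihoods and is already as smooth as they are. Appendix~\ref{app:necessity} makes this argument rigorous.

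\subsection{Other priors and the error statistic}

A version of the sufficient condition holds for any detector and any log-concave prior, including a Gaussian process prior on $w$ restricted to $\cM_k$. It needs neither Eq.~\eqref{eq:link} nor smoothness of the truth.

Let the prior on $\cM_k$ be proportional to $e^{-U}$, where $U$ is twice continuously differentiable and $U''\ge Q\ge0$ for a fixed quadratic form $Q$. On $V_k$, define
\begin{equation}
H[v]=N\|Av\|^2+Q[v],\qquad\kappa=\min_v\frac{H[v]}{N\|v\|^2},\qquad\nu=\max_v\frac{\|v\|_\infty^2}{H[v]},
\label{eq:H}
\end{equation}
and assume $\kappa>0$. Summing over an $H$-orthonormal basis, set
\begin{equation}
s^2=\sum_v\|v\|^2=\tr H^{-1},\qquad\keff=\sum_vN\big(\|Av\|^2+\kappa\|v\|^2\big)\le2k.
\end{equation}
Thus $s$ is the root-mean-square error bar on $w(\theta)$ forecast by $H$.

\begin{theorem}\label{thm:general}
For any detector and any true population with $\lambda\le w_*\le1$, suppose that $\eps\le c\kappa$. For either estimator there is an event $\mathcal G$, of probability at least $1-C\nu\keff$, such that
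\begin{equation}
\E\big[W_2^2(\hat p,p)\,1_{\mathcal G}\big]\le C\,\frac{\bar\eps}{\kappa}\,s^2,\qquad\E\big[\KL(p|\hat p)\,1_{\mathcal G}\big]\le CN\bar\eps\,s^2 .
\end{equation}
Here $W_2$ is taken in $L^2(\pi)$, and $c$ and $C$ depend only on $\lambda$.
\end{theorem}

The first bound controls the plotted credible bands, since $W_2^2(\hat p,p)$ bounds the $\pi$-average of the squared distance between the two posteriors of $w(\theta)$. Relative to $s^2$, it equals $CN\bar\eps$ times the \emph{largest eigenvalue} of $H^{-1}$. The bound on the KL divergence contains the \emph{trace} instead. The next result shows that this difference is real.

\begin{proposition}\label{prop:kl}
In the setting of Theorem~\ref{thm:main}(i), let $\kappa_j$ decay as a power of $j$. If also $\Ninj\ll kN/\kappa_k$, then the total variation distance between $p$ and $\hat p$ tends to one, and $\KL(p|\hat p)\to\infty$, in probability.
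\end{proposition}

In this regime $\hat p$ is close to a translate of $p$ in a random direction. The shift is small along each fixed summary and large in total.

\section{Inference below the threshold}
\label{sec:below}

When the exact posterior is out of reach, we can still ask how well the population can be measured. The answer is governed by
\begin{equation}
\Delta_j=\frac1{N\kappa_j}+\frac1{B\kappa_j^2}.
\end{equation}

\begin{theorem}\label{thm:rates}
Let $k\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] For detectors in $\cJ(2\Gamma)$ and $w_*\in\cF$, the series estimator on $\cM_k$, under Eq.~\eqref{eq:log}, satisfies
\begin{equation}
\int\|w-w_*\|^2\,\hat p(\dd w)=O_P\big(r_{k+1}^2+k\Delta_k\big).
\end{equation}
\item[(ii)] Let $J\in\cJ(\Gamma)$ and $0\le l<k$. For every method returning an estimate $\hat w$, there are a detector in $\cJ_\eta(J)$ and a population $w_*\in\cF$ such that, with probability at least $1/4$,
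\begin{equation}
\|\hat w-w_*\|^2\ge c\min\big\{r_k^2,\ (k-l)\Delta_{l+1}\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

When $\kappa_j$ and $r_j$ are power laws, taking $l=\lfloor k/2\rfloor$ and optimizing $k$ makes the bounds agree up to a constant. In general, let $k$ be the last index with $\Delta_k\le r_k^2$. Part (ii), applied to the index pairs $(k-1,k)$ and $(k,k+1)$, gives the lower bound $c\max(\Delta_k,r_{k+1}^2)$. The bounds therefore agree within a factor of order $k$, which is polylogarithmic for Gaussian noise.

\section{Examples with additive measurement noise}
\label{sec:examples}

Let $\theta$ lie on the $D$-dimensional torus with $\pi$ uniform, and let $e_j$ be the real Fourier basis ordered by frequency $|\omega_j|$. Let $d=\theta+n$ with symmetric noise $n$, and allow any detection rule with $\D\ge1/\Gamma$. Then $m=\D\pi$ and $A$ is a convolution. Equation~\eqref{eq:link} holds with $\kappa_j$ equal to the squared Fourier coefficient of the noise.

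We consider power-law noise, $\kappa_j=(1+|\omega_j|^2)^{-\beta}$, and Gaussian noise, $\kappa_j=e^{-\sigma_n^2|\omega_j|^2}$. For the population we take either $r_j\propto(1+|\omega_j|)^{-\alpha}$ with $\alpha>D$, or $r_j\propto e^{-\sigma^2|\omega_j|^2/2}$. The latter describes superpositions of Gaussians of width $\sigma$. Substituting $|\omega_j|\asymp j^{1/D}$ into Eq.~\eqref{eq:kN} and Theorem~\ref{thm:rates} gives Table~\ref{tab}, where $\gamma$ is defined by $\kappa_{k_N}=N^{-\gamma+o(1)}$.

\begin{table}[h]
\renewcommand{\arraystretch}{2.1}
\centering
\begin{tabular}{llll}
\hline\hline
Noise & Population & Exponent $\gamma$ & Optimal squared error\\
\hline
Power law, $\beta$\quad\, & Smoothness $\alpha$ & $\dfrac{2\beta}{2\alpha+2\beta+D}$\quad\, & $N^{-2\alpha/(2\alpha+2\beta+D)}+B^{-2\alpha/(2\alpha+4\beta+D)}$\\
Gaussian, $\sigma_n$ & Gaussians of width $\sigma$\quad\, & $\dfrac{\sigma_n^2}{\sigma^2+\sigma_n^2}$ & $N^{-\sigma^2/(\sigma^2+\sigma_n^2)}+B^{-\sigma^2/(\sigma^2+2\sigma_n^2)}$\\
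Gaussian, $\sigma_n$ & Smoothness $\alpha$ & $1$ & $[\ln\min(N,B)]^{-\alpha}$\\
\hline\hline
\end{tabular}
\caption{A faithful method exists if and only if $\NPE\gg N^\gamma$ and $\Ninj\gg N^{1+\gamma}$. The exponents in the second row, and $\gamma$ in the third, hold up to $o(1)$. The other entries hold up to constant factors. Above the threshold, Eq.~\eqref{eq:log} is automatic in every row.}
\label{tab}
\end{table}

The second row is a weak-model version of the Gaussian examples in Refs.~\cite{EF,HV}. When $\sigma_n=\sigma$, the threshold is $\NPE\sim N^{1/2}$ and $\Ninj\sim N^{3/2}$. When $\sigma_n=2\sigma$, it is $\NPE\sim N^{4/5}$ and $\Ninj\sim N^{9/5}$. If $\Ninj$ grows only linearly, a catalog of $N$ events is worth as much as $N^{2/3}$ or $N^{5/9}$ exactly analyzed events, respectively.

The third row shows that the scaling imposed by the variance cut cannot be improved by any power of $N$. The standard estimator is then already optimal in its exponents. For comparison, Ref.~\cite{TG} fitted growth exponents of $(0.7,1.6)$ for the PE and selection variances of a parametric model, and $(1.0,1.9)$ for a spline model. Both pairs are close to the form $(\gamma,1+\gamma)$. They concern a different statistic on a small catalog, so the agreement is only suggestive.

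\section{Conclusion}
\label{sec:conclusion}

For the weak models studied here, a Monte Carlo analysis can be made trustworthy exactly when $1/\NPE+N/\Ninj$ is small compared with the information fraction of the finest resolved feature. A growing catalog resolves features with ever smaller information fractions, and this is why the cost is superlinear. The cost is a property of the data products, so post-processing cannot remove it.

It can be removed by changing the data products. New evaluations of the single-event likelihood, as in Ref.~\cite{Adamcewicz}, fall outside our bound on $\NPE$, although the bound on $\Ninj$ still applies. To escape that bound, one can keep the data $d_j$ of the found injections and analyze them like real events. Replacing $w(\theta_j)$ by $Aw(d_j)$ in $\hat\xi$ keeps it unbiased and changes the injection term in Eq.~\eqref{eq:grad} below to $N^2\|Av\|^2/\Ninj$. The proof of Theorem~\ref{thm:main}(i) then needs only $\Ninj\gg N$.

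We have assumed independent PE samples, weights bounded away from zero and models linear in their coefficients. Our sufficient conditions do not cover empty gaps or arbitrarily narrow peaks. We have also not computed the constants, so the theorems determine scalings and do not give a numerical cut for a particular catalog.

\appendix

\section{Properties of the estimators}
\label{app:est}

Write $M=\NPE$, and let primes denote derivatives in $w$. We regard the standard estimator as having a single batch of size $M$ and $F(z)=\ln z$. For event $i$, put $\zeta_a(v)=Z_a(v)-Av(d_i)$ and $y_a=(1-\lambda)^{a/3}$. Define the quadratic forms
\begin{equation}
P_i[v]=Av(d_i)^2,\qquad R_i[v]=\sum_ay_a\zeta_a(v)^2,\qquad T_i=P_i+R_i,
\end{equation}
and let $P,R,T$ be their sums over events. Since $\langle\zeta_a(v)^2\rangle\le4a^2A(v^2)/M$,
\begin{equation}
\lambda N\|Av\|^2\le\E P[v]\le N\|Av\|^2,\qquad\E R[v]\le CN\eps\|v\|^2,\qquad T_i[v]\le C\|v\|_\infty^2 .
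\label{eq:PRT}
\end{equation}
Let $\vartheta=1/(NM)$ for the series estimator and $\vartheta=1/M$ for the standard one. In both cases $N\vartheta^2\le\bar\eps$.

\begin{lemma}\label{lem:event}
For $\lambda\le w\le1$ and bounded $u,v$, with derivatives taken at $w$ and $A$ evaluated at $d_i$,
\begin{gather}
-f_i''[v,v]\ge\tfrac12P_i[v]-CR_i[v],\label{eq:e1}\\
|f_i''[v,v]|\le CT_i[v],\qquad|f_i'''[u,u,v]|\le C\|u\|_\infty\sqrt{T_i[u]T_i[v]},\label{eq:e2}\\
{\rm Var}\big(f_i'[v]\,\big|\,d_i\big)\le CA(v^2)/M,\label{eq:e3}\\
\Big|\langle f_i'[v]\rangle-\frac{Av}{Aw}\Big|\le C\vartheta\sqrt{A(v^2)},\qquad\Big|\langle f_i''[v,v]\rangle+\frac{(Av)^2}{(Aw)^2}\Big|\le C\vartheta A(v^2).\label{eq:e4}
\end{gather}
For the series estimator, also $|\langle f_i(w)\rangle-\ln Aw|\le C/N$.
\end{lemma}

\begin{proof}
The function $F$ in Eq.~\eqref{eq:series} is affine in each variable. Summing a geometric series shows that, on $[\lambda,1]^L$,
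\begin{equation}
|\partial_{a_1}\cdots\partial_{a_n}F|\le C(1-\lambda)^{\max(a_1,\dots,a_n)}\le Cy_{a_1}\cdots y_{a_n},\qquad n=1,2,3.
\label{eq:deriv}
\end{equation}
The same holds for $\ln z$. By Cauchy--Schwarz, $(\sum_ay_a|\zeta_a(v)|)^2\le CR_i[v]$ and $(\sum_ay_a|Z_a(v)|)^2\le CT_i[v]$. This gives Eq.~\eqref{eq:e2}.

The coefficients $c_{aa'}=-\partial_a\partial_{a'}F$ are nonnegative and sum to at least one. For the series this follows from $c_{12}=c_{21}\ge1/2$, and for the logarithm from $z^{-2}\ge1$. Hence
\[
-f_i''[v,v]=\sum_{a,a'}c_{aa'}\big(Av+\zeta_a(v)\big)\big(Av+\zeta_{a'}(v)\big)\ge P_i[v]-C\sqrt{P_i[v]R_i[v]}-CR_i[v],
\]
which implies Eq.~\eqref{eq:e1}.

Put $x=Aw(d_i)$. By Eq.~\eqref{eq:deriv}, $f_i'[v]=\sum_a\partial_aF(Z(w))Z_a(v)$ differs from the constant $Av\sum_a\partial_aF(x,\dots,x)$ by at most $C\sqrt{R_i[v]}+C|Av|\sqrt{R_i[w]}$. Squaring and averaging gives Eq.~\eqref{eq:e3}.

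For the series estimator, independence of the batches gives $\langle f_i(w)\rangle=-\sum_{n\le L}(1-x)^n/n$. This polynomial and its first two derivatives differ from those of $\ln x$ by at most $CL(1-\lambda)^L$. By Eq.~\eqref{eq:log}, that is at most $C/(NM)$, which proves the remaining claims for this estimator.

For the standard estimator, $f_i'[v]=Z(v)/Z(w)$ and $f_i''[v,v]=-Z(v)^2/Z(w)^2$. Taylor expansion about $x$ gives $\langle Z(w)^{-n}\rangle=x^{-n}+O(1/M)$ for $n=1,2$. Since $\langle\zeta(v)\rangle=0$, it also gives
\[
|\langle\zeta(v)Z(w)^{-n}\rangle|\le C\langle|\zeta(v)\zeta(w)|\rangle\le C\sqrt{A(v^2)}/M .
\]
Expanding $Z(v)=Av+\zeta(v)$ now yields Eq.~\eqref{eq:e4}.
\end{proof}

We draw three consequences, using the notation of Eq.~\eqref{eq:H}. Write $|v|_H^2=H[v]$ and let $|\cdot|_*$ be the dual norm. Norms and traces of quadratic forms are computed in an $H$-orthonormal basis.

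\emph{Gradient error.} Let $\delta=\hat\ell-\ell$. At fixed catalog, the event terms and the injection term are independent. Equations~\eqref{eq:e3} and \eqref{eq:e4} therefore give
\begin{align}
\E\sup_{w\in\cM_k}\big\langle\delta'(w)[v]^2\big\rangle
&\le\E\bigg[\frac CM\sum_iA(v^2)(d_i)+\frac{N^2\|v\|^2}{\Ninj}+C\vartheta^2\Big(\sum_i\sqrt{A(v^2)(d_i)}\Big)^2\bigg]\nonumber\\
&\le CN\bar\eps\|v\|^2 .
\label{eq:grad}
\end{align}

\emph{Concentration.} Suppose $\eps\le\kappa$. Let $X_i$ be a quadratic form determined by event $i$ and its samples, with $|X_i[v]|\le CT_i[v]$. Comparing diagonal entries in an eigenbasis of $X_i$ gives $\|X_i\|_{\rm HS}^2\le C\|T_i\|_{\rm HS}^2\le C\nu\tr T_i$, where HS denotes the Hilbert--Schmidt norm. The variance formula for Poisson sums and Eq.~\eqref{eq:PRT} then give
\begin{equation}
\E\Big\|\sum_iX_i-\E\sum_iX_i\Big\|_{\rm HS}^2=\E\sum_i\|X_i\|_{\rm HS}^2\le C\nu\keff .
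\label{eq:conc}
\end{equation}

\emph{Curvature.} By Eq.~\eqref{eq:e1}, $-\hat\ell''(w)+Q\ge P/2-CR+Q$. The right side does not depend on $w$, and its mean is at least $(\lambda/2-C\eps/\kappa)H$. If $\eps\le c\kappa$, then Eq.~\eqref{eq:conc} and Chebyshev's inequality give an event $\mathcal G$, of probability at least $1-C\nu\keff$, on which
\begin{equation}
-\hat\ell''(w)+Q\ge\tfrac\lambda4H\qquad\text{for all }w\in\cM_k .
\label{eq:curv}
\end{equation}
All of these statements also hold for the exact likelihood, with $\zeta_a=0$ and $\eps=\vartheta=0$.

\section{Proof of the sufficient conditions}
\label{app:sufficiency}

We use the logarithmic Sobolev and transport inequalities for strongly log-concave measures \cite{OV,BL}, which have been applied to approximate posteriors in Ref.~\cite{Huggins}. Suppose that $p_1\propto e^{-U_1}$ and $p_2\propto e^{-U_2}$ are probability densities on the same convex body, and that $U_2''\ge c_0H$. Then
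\begin{equation}
\frac{c_0}2W_H^2(p_1,p_2)\le\KL(p_1|p_2)\le\frac1{2c_0}\int|U_1'-U_2'|_*^2\,\dd p_1 ,
\label{eq:transport}
\end{equation}
where $W_H$ is the quadratic Wasserstein distance for $|\cdot|_H$ and KL is measured in nats.

\subsection{Proof of Theorem~\ref{thm:general}}

On $\mathcal G$, apply Eq.~\eqref{eq:transport} with $p_1=p$, $p_2=\hat p$ and $c_0=\lambda/4$. The exact posterior does not depend on the Monte Carlo samples. We may therefore sum Eq.~\eqref{eq:grad} over an $H$-orthonormal basis to obtain $\E\int|\delta'|_*^2\,\dd p\le CN\bar\eps s^2$. Both bounds follow, since $W_2^2\le W_H^2/(N\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Now $Q=0$ and $k=k_N$. Equations~\eqref{eq:link} and \eqref{eq:kN} give $\kappa\ge c\kappa_k$ and $\nu\le Ck/(N\kappa_k)\le Cr_k^2$. In particular, $\nu k^2\to0$. Let $w^\circ\in\cF$ be the orthogonal projection of $w_*$ onto $w_0+V_k$, and define
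\begin{equation}
S=\ell'(w^\circ),\qquad\hat S=\hat\ell'(w^\circ),\qquad I[v]=N\int\frac{(Av)^2Aw_*}{(Aw^\circ)^2}\,\dd m .
\end{equation}
Then $\lambda H\le I\le\lambda^{-2}H$.

\begin{lemma}\label{lem:gauss}
In probability, $W_H\big(p,\mathcal N(w^\circ+I^{-1}S,I^{-1})\big)\to0$. If $\bar\eps/\kappa_k\to0$, the same holds with $\hat p$ and $\hat S$ in place of $p$ and $S$.
\end{lemma}

\begin{proof}
We prove the second statement. The first is the case with no Monte Carlo error.

The mean score is $\E S[v]=N\int Av\,A(w_*-w^\circ)/Aw^\circ\,\dd m$. By maximality of $k$ in Eq.~\eqref{eq:kN},
\[
|\E S|_*^2\le CN\|A(w_*-w^\circ)\|^2\le CN\kappa_{k+1}r_{k+1}^2\le Ck .
\]
Also ${\rm Var}\,S[v]=I[v]$, and $\E|\hat S-S|_*^2\le Ck\bar\eps/\kappa_k$ by Eq.~\eqref{eq:grad}. Hence $|\hat S|_*^2=O_P(k)$. Let $q=\mathcal N(I^{-1}\hat S,I^{-1})$, regarded as a law for $u=w-w^\circ$. Then $\int|u|_H^4\,\dd q=O_P(k^2)$.

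Let $q_0$ be $q$ conditioned on $w^\circ+u\in\cM_k$. This condition holds whenever $|u|_H\le\lambda/\sqrt\nu$, so the indicator of its failure is at most $\nu|u|_H^2/\lambda^2$. It therefore fails with $q$-probability $O_P(\nu k)$. Couple $q$ to $q_0$ by redrawing from $q_0$ upon failure. This gives $W_H^2(q,q_0)=O_P(\nu k^2)\to0$.

We next compare $q_0$ with $\hat p$. By Eqs.~\eqref{eq:e2}, \eqref{eq:e4} and \eqref{eq:conc},
\[
\|\hat\ell''(w^\circ)+I\|_{\rm op}=O_P(\sqrt{\nu k})+O(\vartheta/\kappa_k)=o_P(k^{-1/2}).
\]
The last step uses $k\vartheta^2/\kappa_k^2\le r_k^2N\vartheta^2/\kappa_k\le r_k^2\bar\eps/\kappa_k\to0$. Equations~\eqref{eq:PRT} and \eqref{eq:conc} also give $\|T\|_{\rm op}=O_P(1)$. Taylor's theorem and Eq.~\eqref{eq:e2} now show that, uniformly on $\cM_k$,
\[
\big|\hat\ell'(w^\circ+u)-\hat S+Iu\big|_*\le o_P(k^{-1/2})\,|u|_H+O_P(\sqrt\nu)\,|u|_H^2 .
\]
The left side is the norm of the difference between the gradients of $\ln\hat p$ and $\ln q_0$. Its mean square under $q_0$ is $o_P(1)+O_P(\nu k^2)$. Equations~\eqref{eq:curv} and \eqref{eq:transport} give $W_H(q_0,\hat p)\to0$ in probability.
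\end{proof}

For a summary $\psi$, let $v=I^{-1}\psi$ and $\varsigma^2=I[v]$. Then $|\psi(u)|\le C\varsigma|u|_H$. By Lemma~\ref{lem:gauss}, $p_\psi$ and $\hat p_\psi$ are within $o_P(\varsigma)$ in $W_2$ of normal laws with variance $\varsigma^2$. In particular, ${\rm sd}(p_\psi)/\varsigma\to1$ in probability. The means of the two normal laws differ by $(\hat S-S)[v]$, and Eq.~\eqref{eq:grad} gives
\[
\E\,(\hat S-S)[v]^2\le CN\bar\eps\|v\|^2\le C\,\frac{\bar\eps}{\kappa_k}\,\varsigma^2=o(\varsigma^2).
\]
The estimator is therefore faithful. \qed

\subsection{Proof of Proposition~\ref{prop:kl}}

Let $G=\hat S-S$, and let $V$ be the span of the $e_n$ with $k/2<n\le k$. On $V$ we have $H[v]\le CN\kappa_k\|v\|^2$, so $|G|_*^2\ge c\,\|G|_V\|^2/(N\kappa_k)$.

In coordinates, $G|_V=(N/\Ninj)(x-Y)$. Here $x$ is independent of the injections, and $Y$ is the sum over injections of the centered vectors $(\D_je_n(\theta_j))_n$. Each summand has squared norm at most $Ck$. Its covariance form is $(\pdet,v^2)-\xi(v)^2$. Since $\xi(v)^2\le\|Av\|^2=o(\|v\|^2)$ on $V$, this form lies between $c\|v\|^2$ and $\|v\|^2$ for large $k$.

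It follows that $\|Y\|^2$ has mean at least $ck\Ninj$ and variance at most $C(k^2\Ninj+k\Ninj^2)$. The component of $Y$ along $x$ is $O_P(\sqrt{\Ninj})$. With probability tending to one, we thus have $\|x-Y\|^2\ge ck\Ninj$, and
\[
|G|_*^2\ge c\,\frac{kN}{\Ninj\kappa_k}\longrightarrow\infty .
\]
Project both posteriors by the functional $G$, normalized to have unit variance under $\mathcal N(0,I^{-1})$. By Lemma~\ref{lem:gauss}, the projections are $o_P(1)$ in $W_2$ from unit normal laws whose means diverge from each other. A half-line then has probability tending to one under one projection and to zero under the other. Both claims follow by data processing. \qed

\section{Proof of the necessary condition}
\label{app:necessity}

We first check that $\cJ_\eta(J)\subset\cJ(2\Gamma)$. Dropping replaces $\|Av\|^2$ by $\int b\,(Av)^2\dd m$. Blanking adds to this the term
\[
\Big(\int(1-b)Av\,\dd m\Big)^2\Big/\int(1-b)\,\dd m\ \le\ \int(1-b)(Av)^2\dd m .
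\]
In both cases the result lies between $\|Av\|^2/2$ and $\|Av\|^2$, and $\pdet$ is at worst halved. For the rest of this appendix, $A$, $m$ and $\pdet$ refer to $J$.

\subsection{Hiding a change of population}

A fine-scale change of population can leak into coarse features, where it would be easy to detect. We remove this leakage by refitting the coarse features.

\begin{lemma}\label{lem:refit}
Let $0\le l<k$, and let $u\in{\rm span}(e_{l+1},\dots,e_k)$ satisfy $\|u\|\le cr_k$. There is a $v\in V_l$, with $v=0$ if $u=0$, such that $w_u=w_0+u+v\in\cF$ and $g=Aw_0/Aw_u-1$ obeys
\begin{equation}
\|g\|_\infty\le C\sqrt k\,\|u\|\le\eta,\qquad\|A^*g\|\le C\kappa_{l+1}\|u\| .
\end{equation}
\end{lemma}

\begin{proof}
Assume $u\ne0$. For $\lambda\le w\le1$, Taylor's theorem shows that
\begin{equation}
\Psi(w)=\int\Big[Aw-Aw_0-Aw_0\ln\frac{Aw}{Aw_0}\Big]\dd m
\quad\text{obeys}\quad
\frac\lambda2\|A(w-w_0)\|^2\le\Psi(w)\le\frac{\|A(w-w_0)\|^2}{2\lambda^2}.
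\label{eq:Psi}
\end{equation}
Minimize $\Psi(w_0+u+v)$ over $v\in V_l$ with $\|v\|\le2\Gamma\lambda^{-3/2}\|u\|$. For small $c$, all these populations have $\|u+v\|\le r_k$ and so lie in $\cF$. Comparing the minimizer with $v=0$ and using Eq.~\eqref{eq:link} gives
\[
\Gamma^{-1}\kappa_{l+1}\|v\|^2\le\|A(u+v)\|^2\le\lambda^{-3}\|Au\|^2\le\Gamma\lambda^{-3}\kappa_{l+1}\|u\|^2 .
\]
The minimizer is therefore interior. The derivative of $\Psi$ in a direction $v'$ is $-(A^*g,v')$, so $A^*g$ is orthogonal to $V_l$. A second use of Eq.~\eqref{eq:link} gives
\[
\|A^*g\|^2=(g,AA^*g)\le\|g\|\sqrt{\Gamma\kappa_{l+1}}\,\|A^*g\| .
\]
Since $\|g\|\le\|A(u+v)\|/\lambda\le C\sqrt{\kappa_{l+1}}\|u\|$, the bound on $A^*g$ follows. Finally, $\|g\|_\infty\le\|u+v\|_\infty/\lambda\le C\sqrt k\|u\|$. This is at most $\eta$ for small $c$, because $\sqrt k\,r_k$ is bounded.
\end{proof}

Define \emph{world} $u$ to have the population $w_u$ and the detector obtained from $J$ with
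\begin{equation}
b=(1-\eta)(1+g)\in[1-2\eta,\,1-\eta^2].
\end{equation}
We use dropping if $\Ninj\le N\NPE$, and blanking otherwise. Let $\mathbb P_u$ be the joint law of all data products in world $u$.

\begin{lemma}\label{lem:worlds}
$\KL(\mathbb P_u|\mathbb P_0)\le CB\|A^*g\|^2\le CB\kappa_{l+1}^2\|u\|^2$.
\end{lemma}

\begin{proof}
The untouched detections have intensity $Nb\,(Aw_u)m=N(1-\eta)(Aw_0)m$, and they have the PE posteriors of $J$. These detections and their samples thus have the same law in every world.

With dropping, only the injection flags differ. Their conditional mean is $(1-\eta)(\pdet+A^*g)$. In world $0$, this mean lies in $[(1-\eta)/\Gamma,1-\eta]$. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives $\KL\le C\Ninj\|A^*g\|^2$. This step uses only the marginal law of each $\theta_j$.

With blanking, only the blank events differ. Their number is Poisson with mean $n_u=N[\xi(w_u)-(1-\eta)\xi(w_0)]\le N$. We have $n_0\ge cN$ and
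\begin{equation}
|n_u-n_0|=N\Big|\int g\,Aw_u\,\dd m\Big|=N|(A^*g,w_u)|\le N\|A^*g\| .
\label{eq:count}
\end{equation}
The count therefore contributes at most $(n_u-n_0)^2/n_0\le CN\|A^*g\|^2$.

The PE posterior of a blank event is proportional to $h_u\pi$, where $h_u=A^*(1-b)=\eta\pdet-(1-\eta)A^*g$. Here $h_0\ge\eta/\Gamma$ and $\int h_u\,\dd\pi\ge\eta^2/\Gamma$. The $\chi^2$ divergence between the two blank posteriors is at most
\[
\frac{\int h_0\,\dd\pi}{(\int h_u\,\dd\pi)^2}\int\frac{(h_u-h_0)^2}{h_0}\,\dd\pi\le C\|A^*g\|^2 .
\]
The expected number of samples from this posterior is at most $N\NPE$. The chain rule gives $\KL\le CN\NPE\|A^*g\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Pass to a subsequence on which $\eps/\kappa_k$ is bounded away from zero. Take $l=k-1$ and $u=\rho e_k$, where $\rho^2=c_1/(N\kappa_k)$ for a fixed $c_1>0$. By Eq.~\eqref{eq:kN}, $\rho^2\le c_1r_k^2/k$. Lemma~\ref{lem:refit} therefore applies for large $N$, and $\|g\|_\infty\to0$. Lemma~\ref{lem:worlds} gives $\KL(\mathbb P_u|\mathbb P_0)\le Cc_1\kappa_k/\eps$. For small $c_1$, Pinsker's inequality bounds the total variation distance between the two worlds by $1/2$. We show that a faithful method would distinguish them with probability tending to one.

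Let $\psi=(e_k,\cdot)$. Its true value is $0$ in world $0$ and $\rho$ in world $u$. In each world $z\in\{0,u\}$ the truth lies in $\cM_k$. Let $S_z$ and $I_z$ be the score and information of Lemma~\ref{lem:gauss} in that world, and put $v_z=I_z^{-1}\psi$. By Eq.~\eqref{eq:link}, $I_z[v_z]=O(\rho^2)$. The first part of Lemma~\ref{lem:gauss} shows that, in world $z$, the exact posterior of $\psi$ has standard deviation $O_P(\rho)$ and mean
\begin{equation}
\psi(w_z-w_0)+S_z[v_z]+o_P(\rho).
\label{eq:mean}
\end{equation}
If a method is faithful, the mean $\tilde\psi$ of $\tilde p_\psi$ has the same expansion.

It remains to compare the two scores as functions of the catalog. Let $A_z$ be the operator of the detector in world $z$, and let $t_z=A_zv/A_zw_z$. Then $S_z[v]$ is $\sum_it_z(d_i)$ minus its expectation in world $z$, and $I_z[v]$ is its variance there. On ordinary data, the two intensities agree and $t_u=(1+g)t_0$. At the blank symbol, if there is one,
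\[
t_z=\frac{\int(1-b_z)Av\,\dd m}{\int(1-b_z)Aw_z\,\dd m},\qquad\text{so}\qquad|t_0|\le C\|Av\|,\quad|t_u-t_0|\le C\|g\|_\infty\|Av\| .
\]
Moreover, Eq.~\eqref{eq:count} gives $|n_u-n_0|\le CN\kappa_k\rho=o(\sqrt N)$, because $\kappa_k\to0$. Hence, uniformly in $v\in V_k$,
\[
I_u[v]=(1+o(1))I_0[v],\qquad\E_u\big(S_u[v]-S_0[v]\big)^2=o\big(I_0[v]\big).
\]
The first relation implies $I_u[v_u-v_0]=o(\rho^2)$. In world $u$ we conclude that
\[
S_u[v_u]-S_0[v_0]=S_u[v_u-v_0]+(S_u-S_0)[v_0]=o_P(\rho).
\]
By Eq.~\eqref{eq:mean}, the statistic $(\tilde\psi-S_0[v_0])/\rho$ tends in probability to $0$ in world $0$ and to $1$ in world $u$. This contradicts the bound on total variation. \qed

\section{Derivation of the optimal error}
\label{app:rates}

\subsection{Proof of Theorem~\ref{thm:rates}(i)}

Let $w^\circ$ again be the projection of $w_*$ onto $w_0+V_k$. For $w^\circ+u\in\cM_k$, let $X(u)$ be $\hat\ell(w^\circ+u)-\hat\ell(w^\circ)$ minus its expectation. Put $|u|_\eps^2=\|Au\|^2+\eps\|u\|^2$. We claim that, for every $t>0$,
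\begin{equation}
\E\sup_{|u|_\eps\le t}|X(u)|\le Ct\sqrt{Nk}.
\label{eq:sup}
\end{equation}

The injection part of $X$ is linear in $u$, with variance at most $N^2\|u\|^2/\Ninj\le N|u|_\eps^2$. Cauchy--Schwarz in a basis orthonormal for $|\cdot|_\eps$ gives the claim for this part.

For the event part, subtract an independent copy of the catalog and its samples. By Jensen's inequality, it is enough to bound a sum with independent random signs over a Poisson process of twice the intensity. We use the vector contraction inequality \cite{Maurer}. It states that if $|\phi_i(u)-\phi_i(u')|\le\|\Phi_i(u)-\Phi_i(u')\|_2$ for all $i,u,u'$, then
\[
\E\sup_u\sum_i\epsilon_i\phi_i(u)\le\sqrt2\,\E\sup_u\sum_{i,a}\epsilon_{ia}\Phi_{ia}(u)
\]
for independent random signs $\epsilon_i,\epsilon_{ia}$. By Eq.~\eqref{eq:deriv}, it applies to $\phi_i(u)=\pm[f_i(w^\circ+u)-f_i(w^\circ)]$ with $\Phi_{ia}(u)=C\sqrt{y_a}\,Z_a(u)$, using the batches of event $i$. Since $u=0$ is allowed, the two signs together control the absolute value. The right side is the supremum of a linear function of $u$, whose variance is at most $C\,\E T[u]\le CN|u|_\eps^2$. The same Cauchy--Schwarz step proves Eq.~\eqref{eq:sup}.

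Summing Eq.~\eqref{eq:sup} over dyadic shells gives
\[
\E\sup_u\frac{|X(u)|}{t+|u|_\eps^2/t}\le C\sqrt{Nk}.
\]
Let $x(u)=N\|Au\|^2$ and $\tau=1+2\Gamma\eps/\kappa_k$, so that $N|u|_\eps^2\le\tau x(u)$ on $V_k$. Fix $K\ge1$, and take $t$ to be a large constant times $K\tau\sqrt{k/N}$. By Markov's inequality, with probability at least $1-1/K$,
\[
|X(u)|\le\tfrac\lambda8x(u)+CK^2k\tau\qquad\text{for all }u .
\]

By Lemma~\ref{lem:event}, $\E\hat\ell(w)={\rm const}-N\Psi(w)+O(1)$, where $\Psi$ is as in Eq.~\eqref{eq:Psi} with $w_*$ in place of $w_0$. Also $\|A(w_*-w^\circ)\|^2\le C\kappa_kr_{k+1}^2$. On the same event, therefore,
\[
-Cx(u)-\Omega\le\hat\ell(w^\circ+u)-\hat\ell(w^\circ)\le-\tfrac\lambda8x(u)+\Omega,\qquad\Omega=C\big(K^2k\tau+N\kappa_kr_{k+1}^2\big).
\]
The set $\cM_k-w^\circ$ is convex and contains the origin. Restricting the denominator below to a copy of this set shrunk by the factor $\sqrt{\lambda/(16C)}$ gives
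\[
\int e^{\lambda x/16}\,\dd\hat p\le e^{2\Omega}\,\frac{\int e^{-\lambda x/16}\,\dd u}{\int e^{-Cx}\,\dd u}\le e^{2\Omega}\Big(\frac{16C}\lambda\Big)^{k/2}.
\]
By Jensen's inequality, $\int x\,\dd\hat p\le C\Omega$. Finally, $\|u\|^2\le2\Gamma x(u)/(N\kappa_k)$, $\|w_*-w^\circ\|\le r_{k+1}$ and $\tau/(N\kappa_k)\le C\Delta_k$. Together these give the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:rates}(ii)}

Let $n=k-l$. By a volume comparison, the ball of radius $\rho$ in ${\rm span}(e_{l+1},\dots,e_k)$ contains $4^n$ points $u$ at mutual distance at least $\rho/4$. Suppose that each is assigned a population and a law $\mathbb P_u$, with the populations also $\rho/4$ apart. By Fano's inequality \cite{Tsybakov}, every rule for identifying $u$ errs, for some $u$, with probability at least
\[
1-\frac{\max_u\KL(\mathbb P_u|\mathbb P_0)+\ln2}{n\ln4}.
\]
This is at least $1/4$ if all the divergences are at most $(n\ln4)/4$. In that case $\|\hat w-w_*\|\ge\rho/8$ with probability at least $1/4$ for some $u$.

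First use the worlds of Appendix~\ref{app:necessity}. The populations $w_u$ are $\rho/4$ apart, since the refitted part lies in $V_l$. By Lemmas~\ref{lem:refit} and \ref{lem:worlds}, we may take
\[
\rho^2=c\min\big\{r_k^2,\ n/(B\kappa_{l+1}^2)\big\}.
\]
Next keep the detector $J$ fixed and use the populations $w_0+u$. Only the catalog contributes to the divergence, which is at most $N\|Au\|^2/\lambda\le CN\kappa_{l+1}\rho^2$. We may therefore take
\[
\rho^2=c\min\big\{r_k^2,\ n/(N\kappa_{l+1})\big\}.
\]
The larger of these two choices gives the theorem. \qed

\begin{thebibliography}{99}
\bibitem{Mandel} I.~Mandel, W.~M.~Farr, and J.~R.~Gair, Mon. Not. R. Astron. Soc. \textbf{486}, 1086 (2019).
\bibitem{GWTC3} R.~Abbott \emph{et al.}, Phys. Rev. X \textbf{13}, 011048 (2023).
\bibitem{Adamcewicz} C.~Adamcewicz, H.~McDougall, P.~D.~Lasky, and E.~Thrane, Fortifying gravitational-wave population inference with normalizing flows, arXiv:2606.14229.
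\bibitem{EF} R.~Essick and W.~Farr, Precision requirements for Monte Carlo sums within hierarchical Bayesian inference, arXiv:2204.00461.
\bibitem{Farr} W.~M.~Farr, Res. Notes AAS \textbf{3}, 66 (2019).
\bibitem{TG} C.~Talbot and J.~Golomb, Mon. Not. R. Astron. Soc. \textbf{526}, 3495 (2023).
\bibitem{HV} J.~Heinzel and S.~Vitale, When (not) to trust Monte Carlo approximations for hierarchical Bayesian inference, arXiv:2509.07221.
\bibitem{TT} C.~Talbot and E.~Thrane, Astrophys. J. \textbf{927}, 76 (2022).
\bibitem{Callister} T.~A.~Callister, R.~Essick, and D.~E.~Holz, Phys. Rev. D \textbf{110}, 123041 (2024).
\bibitem{DeSanti} F.~De~Santi, D.~Gerosa, and M.~Mould, Gravitational-wave hierarchical inference from population samples, arXiv:2611.17428.
\bibitem{Boschini} M.~Boschini and D.~Gerosa, arXiv:2611.04045.
\bibitem{Subpop} Equal and unequal-mass subpopulations of binary black holes with distinct spins, arXiv:2612.18144.
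\bibitem{Lee} L.-F.~Lee, Econometric Theory \textbf{11}, 437 (1995).
\bibitem{WR} N.~Wang and J.~M.~Robins, Biometrika \textbf{85}, 935 (1998).
\bibitem{Nielsen} S.~F.~Nielsen, J. Econometrics \textbf{96}, 267 (2000).
\bibitem{Fan} J.~Fan, Ann. Statist. \textbf{19}, 1257 (1991).
\bibitem{Neumann} M.~H.~Neumann, J. Nonparametr. Statist. \textbf{7}, 307 (1997).
\bibitem{Johannes} J.~Johannes, Ann. Statist. \textbf{37}, 2301 (2009).
\bibitem{BK} G.~Bhanot and A.~D.~Kennedy, Phys. Lett. B \textbf{157}, 70 (1985).
\bibitem{Lyne} A.-M.~Lyne, M.~Girolami, Y.~Atchad\'e, H.~Strathmann, and D.~Simpson, Statist. Sci. \textbf{30}, 443 (2015).
\bibitem{OV} F.~Otto and C.~Villani, J. Funct. Anal. \textbf{173}, 361 (2000).
\bibitem{BL} S.~G.~Bobkov and M.~Ledoux, Geom. Funct. Anal. \textbf{10}, 1028 (2000).
\bibitem{Huggins} J.~H.~Huggins, T.~Campbell, M.~Kasprzak, and T.~Broderick, Practical bounds on the error of Bayesian posterior approximations: A nonasymptotic approach, arXiv:1809.09505.
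\bibitem{Maurer} A.~Maurer, A vector-contraction inequality for Rademacher complexities, in \emph{Algorithmic Learning Theory} (Springer, 2016), p.~3.
\bibitem{Tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, 2009).
\end{thebibliography}

\end{document}
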